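# INNER MAPPINGS FOR WHICH THE CHAIN RULE FOR GENERALIZED GRADIENTS IS ALWAYS EXACT

Claude

*Autonomous unpublished manuscript*

**Introduction.** Most calculus rules for generalized gradients are inclusions, and an optimality condition loses precision each time one of them is strict. Let $E\neq\{0\}$ be a real Banach space, let $F=(f_1,\dots,f_m):E\to\mathbb R^m$ and $\varphi:\mathbb R^m\to\mathbb R$ be locally Lipschitz, and let $y_0=F(x_0)$. J-B. Hiriart-Urruty [8, Theorem 6] proved that

$$\partial(\varphi\circ F)(x_0)\subset\overline{\rm co}\,\Big\{\sum_{i=1}^m u_ix_i^*\ \Big|\ u\in\partial\varphi(y_0),\ x_i^*\in\partial f_i(x_0)\Big\},\tag{0.1}$$

closures being taken in the weak\* topology. He obtained equality when $\varphi$ and the $f_i$ are regular and $\partial\varphi(y_0)\subset\mathbb R^m_+$. The inclusion was later sharpened to

$$\partial(\varphi\circ F)(x_0)\subset\overline{\rm co}\bigcup_{u\in\partial\varphi(y_0)}\partial\langle u,F\rangle(x_0)\tag{0.2}$$

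(see [4, Theorem 2.6.6] and [10, 11, 16]) and was extended to vector-valued outer mappings [9, 11].

Less is known about equality. F. H. Clarke [4, Theorem 2.3.10] showed that (0.2) is an equality for *every* $\varphi$ if $F$ is strictly differentiable at $x_0$ and sends each neighborhood of $x_0$ onto a set dense in a neighborhood of $y_0$. Recent work, such as that of J. Guan and A. M.-C. So [7] and F. Schuricht [14, Proposition 5.25], uses conditions of the same kind. L. Tian and A. M.-C. So found necessary and sufficient conditions for two particular structures: two-layer ReLU networks [17] and differences of convex piecewise affine functions [18]. We know of no earlier characterization of the Lipschitz mappings $F$ which give equality for every $\varphi$. This paper supplies one, with no differentiability or regularity assumption on $F$.

Part I is geometrical. A set is called *traversable* with velocity $v$ if all short segments of direction $v$ near $y_0$ can be approximated by curves which spend nearly all their time in the set. We show that a Lipschitz function detects the failure of this property.

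Part II replaces the estimate (0.1) by an exact evaluation of $(\varphi\circ F)^\circ(x_0;d)$, valid for all locally Lipschitz data. Both assertions of [8, Theorem 6] follow from it.

Part III contains the main result, Theorem 2. Equality holds in (0.2) for every $\varphi$ if and only if, for each nonzero extreme velocity $v$ of $F$, the values which $F$ takes near $x_0$ with velocity near $v$ form a traversable set. The corresponding question for (0.1) is settled at the same time.

Part IV deals with $E=\mathbb R^n$ and vector-valued outer mappings. When the nonzero extreme generalized Jacobian matrices of $F$ have rank $m$, the criterion becomes a condition of full Lebesgue measure. For $n>m$, it is satisfied at every point by a typical mapping whose derivative is confined to a convex body of surjective matrices, although such a mapping is nowhere strictly differentiable.

The pointwise questions being local, we take all mappings to be globally Lipschitz. Finite-dimensional spaces carry the Euclidean norm and matrices the operator norm; $|A|$ is the Lebesgue measure of $A$. As usual,

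$$g^\circ(x;d)=\limsup_{x'\to x,\ t\to0^+}[g(x'+td)-g(x')]\,t^{-1}$$

is the support function of $\partial g(x)$. It is upper semicontinuous in $x$.

## Part I: SETS TRAVERSABLE WITH A GIVEN VELOCITY.

**I.A.** Let $S$ be an arbitrary subset of $\mathbb R^m$. For $y,v\in\mathbb R^m$ and $s>0$, we set

$$\omega_S(y,s,v)=\inf\ \frac1s\Big(s-|T|+\int_0^s\|\gamma'(t)-v\|\,dt\Big).\tag{1.1}$$

The infimum is taken over the Lipschitz curves $\gamma:[0,s]\to\mathbb R^m$ with $\gamma(0)=y$ and the measurable sets $T\subset[0,s]$ with $\gamma(T)\subset S$.

**Definition 1.** *$S$ is said to be traversable at $y_0$ with velocity $v$ if $\omega_S(y,s,v)\to0$ as $y\to y_0$ and $s\to0^+$.*

We have $0\le\omega_S\le1$, and $\omega_S$ decreases when $S$ is enlarged. A change of time scale shows that traversability is unaffected when $v$ is multiplied by a positive number. Moreover,

$$\omega_S(y,s,v)\le\omega_S(y',s,v')+\|y-y'\|\,s^{-1}+\|v-v'\|.\tag{1.2}$$

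To see this, add $(1-t/h)^+(y-y')$ to a curve issuing from $y'$, remove $[0,h]$ from $T$, and let $h\to0^+$.

**Proposition 1.** (a) *Let $W$ be a neighborhood of $y_0$. Suppose that $\{t\mid y'+tv'\in W\setminus S\}$ is a null set for a dense set of pairs $(y',v')$. Then $S$ is traversable at $y_0$ with every velocity. This is the case if $|W\setminus S|=0$.*

(b) *A set traversable at $y_0$ is dense in a neighborhood of $y_0$.*

(c) *If $m=1$ and $v\ne0$, then $S$ is traversable at $y_0$ with velocity $v$ iff it contains almost every point of a neighborhood of $y_0$.*

*Proof.* (a) If $[y,y+sv]\subset{\rm int}\,W$, then $\omega_S(y',s,v')=0$ for pairs arbitrarily close to $(y,v)$. So $\omega_S(y,s,v)=0$ by (1.2). The last assertion follows from Fubini's theorem.

(b) If $\omega_S(y,s,v)<1$, then ${\rm dist}(y,S)\le(1+\|v\|)s$. Let $s\to0^+$.

(c) By scaling and symmetry, take $v=1$. If a pair $(\gamma,T)$ gives a value less than $1/4$ in (1.1), then $\gamma$ covers $[y,y+3s/4]$, while

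$$|\gamma([0,s]\setminus T)|\le\int_{[0,s]\setminus T}|\gamma'|<s/4.$$

Thus the complement of a traversable set occupies, in outer measure, at most a third of every short interval near $y_0$. It is therefore null near $y_0$. The converse is (a). ∎

**I.B.** The next proposition is the source of our necessary conditions. The function $\rho$ in its proof is akin to the width functions of [1, 2]. The category argument by truncation follows J. M. Borwein, W. B. Moors and X. Wang [3].

**Proposition 2.** *Suppose that $S$ is not traversable at $y_0$ with velocity $v\ne0$. Then there exist $\delta>0$ and a 1-Lipschitz function $\psi:\mathbb R^m\to\mathbb R$ such that:*

(a) $\psi^\circ(y_0;v)>0$;

(b) *$(\psi\circ\gamma)'\le0$ a.e. on $T$ whenever $\gamma:[0,b]\to\mathbb R^m$ is Lipschitz, $T\subset[0,b]$ is measurable, and*

$$\gamma(T)\subset S,\qquad\|\gamma'-v\|\le\delta\ \text{ a.e. on }T.\tag{1.3}$$

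*Proof.* Rescaling time, we may suppose $\|v\|=1$. There are $\delta\in\,]0,1/7[$, $y_j\to y_0$ and $s_j\to0^+$ with $\omega_S(y_j,s_j,v)>7\delta$. Put $z_j=y_j+s_jv$.

To a pair $(\gamma,T)$ satisfying (1.3) we assign the cost

$$J=\int_{[0,b]\setminus T}(1+\|\gamma'\|)\,dt.$$

Let $\rho(y,z)$ be the infimum of the costs of the pairs joining $y$ to $z$, the duration $b$ being free. Concatenation shows that $\rho$ satisfies the triangle inequality. Running rapidly along a segment shows that $0\le\rho(y,z)\le\|y-z\|$. We claim that

$$\rho(y_j,z_j)\ge\delta s_j.\tag{1.4}$$

Suppose that a pair joins $y_j$ to $z_j$ with $J<\delta s_j$, and put $I=\int_0^b\|\gamma'-v\|$. Then

$$|b-s_j|=\|\gamma(b)-\gamma(0)-bv\|\le I\le\delta b+J.$$

This gives $b\le2s_j$, and hence $I\le3\delta s_j$. Restrict $\gamma$ to $[0,s_j]$, or prolong it to that interval with velocity $v$. The time spent outside $T$ is then at most $J+|b-s_j|\le4\delta s_j$. So $\omega_S(y_j,s_j,v)\le7\delta$, a contradiction which proves (1.4).

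Consider now the functions satisfying

$$\psi(z)-\psi(y)\le\rho(y,z)\quad\text{for all }y,z.\tag{1.5}$$

They are 1-Lipschitz. Their class contains $0$ and each $\rho(y_j,\cdot)$, and it is stable under addition of constants, maximum and minimum. They satisfy (b), because at a density point $t$ of $T$,

$$\psi(\gamma(t+h))-\psi(\gamma(t))\le\int_{[t,t+h]\setminus T}(1+\|\gamma'\|)=o(h)\qquad(h\to0^+).$$

The bounded functions satisfying (1.5) form a nonempty complete metric space $\Psi$ for the uniform distance. Its subsets

$$\Psi_N=\{\psi\in\Psi\mid\psi(z_j)-\psi(y_j)>\delta s_j/2\ \text{ for some }j\ge N\}$$

are open. To see that they are dense, let $\psi\in\Psi$ and $\alpha>0$. Take $j\ge N$ with $2s_j<\alpha$, and set

$$\chi=\psi(y_j)+\rho(y_j,\cdot),\qquad\tilde\psi=\min\{\psi+\alpha,\max\{\psi-\alpha,\chi\}\}.$$

Then $\tilde\psi$ belongs to $\Psi$, lies within $\alpha$ of $\psi$, and agrees with $\chi$ at $y_j$ and $z_j$. By (1.4), $\tilde\psi\in\Psi_N$. Baire's theorem now provides $\psi\in\bigcap_N\Psi_N$, for which $\psi^\circ(y_0;v)\ge\delta/2$. ∎

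## Part II: AN EXACT EVALUATION FOR ARBITRARY LIPSCHITZ DATA.

**II.A.** Fix $d\in E\setminus\{0\}$. We write $Dg(x;d)$ for the two-sided derivative at $0$ of $t\mapsto g(x+td)$, when it exists. A subset of $E$ is called *$d$-negligible* if it meets every line of direction $d$ in a null set. Let $g$ be real-valued and Lipschitz, and let $N$ be a $d$-negligible set outside which $Dg(\cdot\,;d)$ exists. Then

$$g^\circ(x_0;d)=\limsup_{x\to x_0,\ x\notin N}Dg(x;d).\tag{2.1}$$

One inequality follows by integration along lines, the other by upper semicontinuity.

**Definition 2.** *For $v\in\mathbb R^m$ and $\varepsilon>0$, we set*

$$S_\varepsilon(d,v)=\{F(x)\mid\|x-x_0\|<\varepsilon,\ DF(x;d)\text{ exists},\ \|DF(x;d)-v\|<\varepsilon\}.$$

*The vector $v$ is said to be a velocity of $F$ at $x_0$ in the direction $d$ if all these sets are nonempty. The convex hull of the velocities is denoted by $K(d)$.*

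The velocities form a nonempty compact set, so every extreme point of $K(d)$ is a velocity. By (2.1), the support function of $K(d)$ is $u\mapsto\langle u,F\rangle^\circ(x_0;d)$. Hence $K(d)$ is a familiar object [10, 16]. The smallest box containing it is

$$Q(d)=\prod_{i=1}^m\langle\partial f_i(x_0),d\rangle.$$

The support functions of the right-hand sides of (0.2) and (0.1) are respectively

$$d\mapsto\max_{v\in K(d)}\varphi^\circ(y_0;v)\qquad\text{and}\qquad d\mapsto\max_{v\in Q(d)}\varphi^\circ(y_0;v).\tag{2.2}$$

**Definition 3.** *Let $y_j\to y_0$ and $s_j\to0^+$. The triple $(v,\{y_j\},\{s_j\})$ is said to be admissible for $d$ if $\omega_{S_\varepsilon(d,v)}(y_j,s_j,v)\to0$ for every $\varepsilon>0$.*

Admissibility does not involve $\varphi$, and it implies $v\in K(d)$.

**II.B. Theorem 1.** *For all Lipschitz $F$ and $\varphi$,*

$$(\varphi\circ F)^\circ(x_0;d)=\max\ \limsup_{j\to\infty}\,[\varphi(y_j+s_jv)-\varphi(y_j)]\,s_j^{-1},$$

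*the maximum being taken over the triples admissible for $d$.*

*Proof.* (i) Let $L$ be a Lipschitz constant of $\varphi$ and let $c>(\varphi\circ F)^\circ(x_0;d)$. Take $\varepsilon$ so small that $(\varphi\circ F)^\circ(x;d)<c$ for $\|x-x_0\|<\varepsilon$. Put $S=S_\varepsilon(d,v)$ and consider a pair $(\gamma,T)$ as in (1.1).

Let $t\in T$ be a point of differentiability of $\gamma$ and of $\varphi\circ\gamma$. Write $\gamma(t)=F(x)$ with $x$ as in Definition 2. Comparing $\gamma(t+h)$ with $F(x+hd)$ gives

$$(\varphi\circ\gamma)'(t)\le c+L\|\gamma'(t)-DF(x;d)\|\le c+L\varepsilon+L\|\gamma'(t)-v\|.$$

Almost everywhere outside $T$ we have $(\varphi\circ\gamma)'\le L\|v\|+L\|\gamma'-v\|$. Finally, $\|\gamma(s)-y-sv\|\le\int_0^s\|\gamma'-v\|$. Integrating and passing to the infimum, we obtain

$$[\varphi(y+sv)-\varphi(y)]\,s^{-1}\le c+L\varepsilon+(|c|+L\|v\|+2L)\,\omega_S(y,s,v).$$

So no admissible triple gives a value larger than $(\varphi\circ F)^\circ(x_0;d)$.

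(ii) Outside a $d$-negligible set, $DF(x;d)$ and $D(\varphi\circ F)(x;d)$ exist and $0$ is a Lebesgue point of $t\mapsto DF(x+td;d)$. By (2.1), there are such points $x_j\to x_0$ with

$$D(\varphi\circ F)(x_j;d)\to(\varphi\circ F)^\circ(x_0;d).$$

Passing to a subsequence, we may suppose $DF(x_j;d)\to v$. Put $y_j=F(x_j)$ and $\gamma_j(t)=F(x_j+td)$. If $s_j\to0^+$ fast enough, then

$$\frac1{s_j}\int_0^{s_j}\|\gamma_j'-v\|\to0,\qquad\frac{\varphi(\gamma_j(s_j))-\varphi(y_j)}{s_j}\to(\varphi\circ F)^\circ(x_0;d).$$

Given $\varepsilon$, let $T_j\subset[0,s_j]$ be the set where $\|\gamma_j'-v\|<\varepsilon$. Markov's inequality gives $|T_j|/s_j\to1$, and $\gamma_j(T_j)\subset S_\varepsilon(d,v)$ for large $j$. Thus the triple is admissible. It attains the maximum because $\gamma_j(s_j)=y_j+s_jv+o(s_j)$. ∎

*Remark.* Each upper limit in Theorem 1 is at most $\varphi^\circ(y_0;v)$, so (0.2) and (0.1) follow from (2.2).

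Suppose next that the $f_i$ are regular at $x_0$. Put $v_i=f_i^\circ(x_0;d)$ and $\gamma(t)=F(x_0+td)$. We have $\gamma_i'(t)\le v_i+o(1)$ as $t\to0$, and the mean of $\gamma_i'$ on $[0,s]$ tends to $v_i$. Hence the mean of $\|\gamma'-v\|$ tends to $0$, and $(v,\{y_0\},\{s_j\})$ is admissible. If $\varphi$ is regular at $y_0$, this triple gives the value $\varphi^\circ(y_0;v)$, which is the maximum over $Q(d)$ when $\partial\varphi(y_0)\subset\mathbb R_+^m$. We recover the equality case of [8, Theorem 6].

## Part III: EQUALITY FOR EVERY OUTER FUNCTION.

**III.A. Definition 4.** *$F$ is said to be exact at $x_0$ if (0.2) is an equality for every Lipschitz function $\varphi:\mathbb R^m\to\mathbb R$.*

**Theorem 2.** *A Lipschitz mapping $F:E\to\mathbb R^m$ is exact at $x_0$ if and only if the following condition holds:*

(T) *for every $d\ne0$, every nonzero extreme point $v$ of $K(d)$ and every $\varepsilon>0$, the set $S_\varepsilon(d,v)$ is traversable at $y_0$ with velocity $v$.*

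*Moreover, (0.1) is an equality for every Lipschitz $\varphi$ if and only if* (T) *holds and $K(d)=Q(d)$ for all $d\neq0$.*

*Proof.* By (2.2), exactness means that

$$(\varphi\circ F)^\circ(x_0;d)\ge\varphi^\circ(y_0;v)\tag{3.1}$$

for all $\varphi$, all $d\ne0$ and all $v\in K(d)$.

(i) Assume (T). Since $\varphi^\circ(y_0;\cdot)$ is convex, it suffices to prove (3.1) when $v$ is extreme. If $v\ne0$, every triple $(v,\{y_j\},\{s_j\})$ is admissible, and Theorem 1 gives (3.1). If $v=0$, there are $x_j\to x_0$ with $DF(x_j;d)\to0$. Then $(\varphi\circ F)^\circ(x_j;d)\ge-L\|DF(x_j;d)\|$, where $L$ is a Lipschitz constant of $\varphi$, and (3.1) follows by upper semicontinuity.

(ii) Assume that $F$ is exact. We first consider an exposed point $v\ne0$ of $K(d)$. Choose $u$ with $\langle u,w\rangle<\langle u,v\rangle$ for all other $w\in K(d)$.

Suppose that some $S=S_{\varepsilon_0}(d,v)$ is not traversable with velocity $v$. Take $\delta$ and $\psi$ from Proposition 2 and put $\varepsilon=\min(\varepsilon_0,\delta)$. By compactness, there is $\tau>0$ such that

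$$\langle u,w\rangle+\tau\|w\|\le\langle u,v\rangle\quad\text{for }w\in K(d),\ \|w-v\|\ge\varepsilon.\tag{3.2}$$

Let $\varphi=\langle u,\cdot\rangle+\tau\psi$. Then

$$\varphi^\circ(y_0;v)=\langle u,v\rangle+\tau\psi^\circ(y_0;v)>\langle u,v\rangle.\tag{3.3}$$

We apply Proposition 2(b) to the curves $t\mapsto F(x+td)$. It shows that, outside a $d$-negligible set $N$, both $DF(x;d)$ and $D(\psi\circ F)(x;d)$ exist and

$$\|x-x_0\|<\varepsilon,\ \ \|DF(x;d)-v\|<\varepsilon\ \Longrightarrow\ D(\psi\circ F)(x;d)\le0.\tag{3.4}$$

By (2.1), there are $x_j\to x_0$ outside $N$ such that $DF(x_j;d)\to w\in K(d)$ and

$$(\varphi\circ F)^\circ(x_0;d)=\langle u,w\rangle+\tau\lim_jD(\psi\circ F)(x_j;d).$$

If $\|w-v\|<\varepsilon$, the last limit is nonpositive by (3.4). Otherwise it is at most $\|w\|$, and (3.2) applies. In both cases $(\varphi\circ F)^\circ(x_0;d)\le\langle u,v\rangle$. Together with (3.3), this contradicts (3.1).

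Now let $v\ne0$ be any extreme point. By Straszewicz's theorem [13, Theorem 18.6], it is a limit of exposed points $v'$. When $v'$ is close enough to $v$, we have $v'\neq0$ and $S_{\varepsilon/2}(d,v')\subset S_\varepsilon(d,v)$. Hence, by (1.2),

$$\limsup_{y\to y_0,\ s\to0^+}\omega_{S_\varepsilon(d,v)}(y,s,v)\le\|v-v'\|.$$

Letting $v'\to v$ proves (T).

(iii) Equality in (0.1) for all linear $\varphi$ forces $K(d)$ and $Q(d)$ to have the same support function, so that they coincide. When they coincide for all $d$, so do the right-hand sides of (0.1) and (0.2). This proves the last assertion. ∎

**III.B. Comments.** Condition (T) takes a simple form in several situations.

**C₁.** Let $F$ have a strict derivative $A$ at $x_0$, so that $K(d)=\{Ad\}$. If $A=0$, condition (T) is void. If $A\ne0$, Proposition 1(b) shows that *Clarke's density condition, recalled in the Introduction, is necessary as well as sufficient.*

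**C₂.** Let $m=1$ and $F=f$. Since $S_\varepsilon(-d,-v)=S_\varepsilon(d,v)$, Proposition 1(c) gives the following criterion. *The formula*

$$\partial(\varphi\circ f)(x_0)=\overline{\rm co}\,\{\partial\varphi(y_0)\cdot\partial f(x_0)\}$$

*holds for all Lipschitz $\varphi$ iff, whenever $f^\circ(x_0;d)\ne0$, each set $S_\varepsilon(d,f^\circ(x_0;d))$ contains almost every number near $y_0$.*

The regular function $|x|$ fails this test at $0$. The function $x^2\sin(1/x)$, used in [8] to illustrate the absence of regularity, passes it. Indeed, its generalized gradient at $0$ is $[-1,1]$, and it vanishes at the points $1/(j\pi)$ with slopes alternately $1$ and $-1$.

**C₃.** Let $F$ be piecewise affine on $\mathbb R^n$. Write $F(x_0+h)=y_0+M_jh$ for small $h\in P_j$, where the $P_j$ are finitely many closed convex polyhedral cones with nonempty interior which cover $\mathbb R^n$. Then $K(d)={\rm co}\{M_jd\}$. For a vertex $v$ and small $\varepsilon$, the set $S_\varepsilon(d,v)-y_0$ lies in the closed cone

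$$\bigcup\,\{M_j(P_j)\mid M_jd=v\}$$

and contains almost all of this cone near $0$. By Proposition 1, *$F$ is exact at $x_0$ iff this cone is $\mathbb R^m$ for every $d\neq0$ and every nonzero vertex $v$.*

**C₄.** For $m\ge2$, the curves in (T) cannot be replaced by a condition of full measure. Here is an example with $m=2$.

List as $\{\Lambda_j\}_{j\ge1}$ the lines of $\mathbb R^2$ which have rational equations and miss the origin, each line occurring infinitely often. Let $O_j$ be the open strip around $\Lambda_j$ of half-width $w_j=2^{-j-4}\,{\rm dist}(0,\Lambda_j)$. It meets the disc $B(0,r)$ only if ${\rm dist}(0,\Lambda_j)<2r$, and then in area at most $4w_jr$. Thus

$$\Big|B(0,r)\cap\bigcup_jO_j\Big|\le r^2/2\quad\text{for all }r>0.\tag{3.5}$$

Choose smooth functions $\zeta_j:\mathbb R^2\to[0,1]$, each with bounded gradient, equal to $1$ on $\Lambda_j$ and to $0$ at distance $\ge w_j/2$ from it. Choose smooth $g_j$ supported in $]2^{-j-1},2^{-j}[$, with two zeros $z_j^\pm$ at which $g_j'=\pm1$, and such that

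$$|g_j'|\le1,\qquad|g_j|<w_j/2,\qquad\sup|g_j|\cdot\sup\|\nabla\zeta_j\|\le2^{-j}.$$

With $e_1=(1,0)$, define a Lipschitz mapping on $\mathbb R^2\times\mathbb R$ by

$$F(x,z)=x+\sum_j\zeta_j(x)\,g_j(z)\,e_1.$$

Let $d=(h,t)$. At a point $(x,z_j^\pm)$ with $x\in\Lambda_j$, the value of $F$ is $x$ and its derivative in the direction $d$ is $h\pm te_1$. At the origin we therefore have $K(d)=Q(d)=[h-te_1,h+te_1]$. Moreover, each set $S_\varepsilon(d,h\pm te_1)$ contains the part of every listed line lying in $B(0,\varepsilon/2)$. By Proposition 1(a) and Theorem 2, (0.1) is an equality at the origin for every $\varphi$.

However, for $d=(0,1)\in\mathbb R^2\times\mathbb R$, the set $S_1(d,e_1)$ is contained in $\bigcup O_j$. By (3.5), it fills less than a sixth of every disc centered at $0$.

**III.C.** One may also fix the outer function. It is observed in [8], after Theorem 7, that the exact rule for smooth $\varphi$ fails for the maximum function. In fact it fails for every function which is not strictly differentiable.

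**Proposition 3.** *Given $\varphi$, equality holds in (0.2) for all Lipschitz $F$ with $F(x_0)=y_0$ iff $\partial\varphi(y_0)$ is a singleton.*

*Proof.* If $\partial\varphi(y_0)=\{u\}$, then $\varphi-\langle u,\cdot\rangle$ has arbitrarily small Lipschitz constants on small neighborhoods of $y_0$, and equality follows.

Otherwise, choose $v$ with $\langle\partial\varphi(y_0),v\rangle=[a,b]$, $a<b$ and $b>0$. Put $\sigma(t)=\varphi(y_0+tv)$. Take $\ell\in E^*$ and $d$ with $\ell(d)=1$, and consider the mappings

$$F(x)=y_0+\theta(\ell(x-x_0))\,v.$$

If equality holds for $\theta(t)=t$, then $\partial\sigma(0)=[a,b]$. Fix $c$ with $\max(a,0)<c<b$. The set $Z=\{\sigma'<c\}$ has positive measure in every neighborhood of $0$.

Now let $\theta$ be the inverse of the Lipschitz function which vanishes at $0$ and has derivative $c/b$ a.e. on $Z$ and $1$ a.e. elsewhere. Then $(\varphi\circ F)^\circ(x_0;d)=(\sigma\circ\theta)^\circ(0;1)\le b$. But $(b/c)v\in K(d)$ and $\varphi^\circ(y_0;(b/c)v)=b^2/c>b$. So (0.2) is strict for this $F$. ∎

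## Part IV: VECTOR-VALUED OUTER MAPPINGS. TYPICAL INNER MAPPINGS.

**IV.A.** From now on $E=\mathbb R^n$. The generalized Jacobian $\mathcal J(F;x_0)$ is the convex hull of the limits of $F'(x_j)$ as $x_j\to x_0$. It is unchanged if the $x_j$ are required to avoid a given null set [6, 20]. For Lipschitz $G:\mathbb R^m\to\mathbb R^p$, one has [9, 11]

$$\mathcal J(G\circ F;x_0)\subset{\rm co}\,\{BM\mid B\in\mathcal J(G;y_0),\ M\in\mathcal J(F;x_0)\}.\tag{4.1}$$

For an $(m,n)$ matrix $M$, we set

$$\Sigma_\varepsilon(M)=\{F(x)\mid\|x-x_0\|<\varepsilon,\ F'(x)\text{ exists},\ \|F'(x)-M\|<\varepsilon\}.$$

This set is measurable, being a continuous image of a Borel set.

**Definition 5.** *$M$ is said to be covering if, for every $\varepsilon>0$, the set $\Sigma_\varepsilon(M)$ contains almost every point of some neighborhood of $y_0$.*

We need a substitute for Proposition 2. Its first step is the known dualization of the weak type inequality, which goes back to N. X. Uy [19] and to A. M. Davie and B. Øksendal [5]. We include the argument.

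**Proposition 4.** *There is a constant $C_m$ with the following property. Let $Z\subset\mathbb R^m$ be measurable, with positive measure in every neighborhood of $y_0$. Then there is a $C_m$-Lipschitz field $X:\mathbb R^m\to\mathbb R^m$ such that ${\rm div}X=0$ a.e. outside $Z$, and ${\rm div}X\ge1/2$ on a set of positive measure in every neighborhood of $y_0$.*

*Proof.* For $h$ bounded with compact support, let $X_h$ be the gradient of its Newtonian potential, normalized so that ${\rm div}X_h=h$. The partial derivatives of $X_h$ are the functions $R_{il}h$, where $R_{il}$ has Fourier multiplier $\xi_i\xi_l/\|\xi\|^2$. These operators are bounded and self-adjoint on $L^2$. By [15, Chapters II and III], there is a constant $c$ such that

$$|\{|R_{il}g|>\lambda\}|\le c\,\|g\|_1/\lambda\quad(g\in L^1\cap L^2),$$

and such that $|R_{il}h(y)|\le c\,\|h\|_1\,{\rm dist}(y,{\rm supp}\,h)^{-m}$ outside the support of $h$.

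Put $C=2cm^2$. Let $A$ be a bounded set of positive measure, and let

$$\mathcal H=\Big\{h\in L^2\ \Big|\ 0\le h\le1_A,\ \int h\ge|A|/2\Big\}.$$

We claim that some $h\in\mathcal H$ satisfies $|R_{il}h|\le C$ a.e. for all $i,l$. If not, the weakly compact convex set $\{(R_{il}h)\mid h\in\mathcal H\}$ can be strictly separated in $(L^2)^{m^2}$ from the closed convex set of families bounded by $C$. This yields a nonzero family $(g_{il})$ such that

$$C\,\Gamma<\int h\,q\quad\text{for all }h\in\mathcal H,\qquad\text{where }\Gamma=\sum\|g_{il}\|_1,\quad q=\sum R_{il}g_{il}.$$

In particular $\Gamma$ is finite. For $\lambda=C\Gamma/|A|$, we have $|\{|q|>\lambda\}|\le cm^2\Gamma/\lambda=|A|/2$. So the indicator $h$ of $A\cap\{|q|\le\lambda\}$ belongs to $\mathcal H$ and satisfies $\int hq\le C\Gamma$. This contradiction proves the claim.

Choose disjoint balls $B_j$ tending to $y_0$ and centered at density points of $Z$. In the concentric ball of half the radius, take a set $A_j\subset Z$ of positive measure, and let $h_j$ be given by the claim. If $|A_j|$ is small enough, then $|R_{il}h_j|\le2^{-j}$ outside $B_j$. For $h=\sum h_j$ we obtain $|R_{il}h|\le C+1$. Since each $h_j$ is at least $1/2$ on a set of positive measure, $X=X_h$ has the required properties, with $C_m=m(C+1)$. ∎

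**Theorem 3.** (a) *If every nonzero extreme point of $\mathcal J(F;x_0)$ is covering, then (4.1) is an equality for every $p$ and every Lipschitz $G:\mathbb R^m\to\mathbb R^p$.*

(b) *If (4.1) is an equality for every Lipschitz $G:\mathbb R^m\to\mathbb R^n$, then every extreme point of $\mathcal J(F;x_0)$ of rank $m$ is covering.*

*Thus the condition in* (a) *is necessary and sufficient when all the nonzero extreme points have rank $m$.*

*Proof.* (a) By convexity, it suffices to prove that $\mathcal J(G;y_0)M\subset\mathcal J(G\circ F;x_0)$ for every extreme point $M$.

If $M=0$, it is a limit of matrices $F'(x_j)$, where $x_j\to x_0$ and $G\circ F$ is also differentiable at $x_j$. Then $(G\circ F)'(x_j)\to0$.

If $M\ne0$, choose neighborhoods $W_l$ of $y_0$ such that $N=\bigcup_l(W_l\setminus\Sigma_{1/l}(M))$ is null. The set $\mathcal J(G;y_0)$ is the convex hull of the limits $B=\lim G'(y_j)$ with $y_j\to y_0$ outside $N$. For such a sequence and large $j$, we can write $y_j=F(x_j)$ with $x_j\to x_0$ and $F'(x_j)\to M$. The classical chain rule gives $(G\circ F)'(x_j)\to BM$.

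(b) The matrices of rank $m$ form an open set, and $\Sigma_{\varepsilon/2}(M')\subset\Sigma_\varepsilon(M)$ if $\|M'-M\|<\varepsilon/2$. By Straszewicz's theorem we may therefore suppose that $M$ is exposed. Let it be the unique maximizer of $M'\mapsto{\rm tr}(PM')$ on $\mathcal J(F;x_0)$. Let $M^+$ be a right inverse of $M$, and $k$ a Lipschitz constant of $F$.

Suppose that $M$ is not covering. For all small $\varepsilon$, Proposition 4 applies to $Z=\mathbb R^m\setminus\Sigma_\varepsilon(M)$. Fix such an $\varepsilon$ for which $n\|M^+\|C_m\varepsilon\le1/4$ and all matrices within $\varepsilon$ of $M$ have rank $m$. Let $X$ be the resulting field. Choose $\tau>0$ such that

$${\rm tr}(PM')+\tau n\|M^+\|C_mk\le{\rm tr}(PM)\quad\text{for }M'\in\mathcal J(F;x_0),\ \|M'-M\|\ge\varepsilon,\tag{4.2}$$

and put $G(y)=Py+\tau M^+X(y)$. Since ${\rm tr}(M^+X'M)={\rm div}X$, the right-hand side of (4.1) contains a matrix of trace at least ${\rm tr}(PM)+\tau/2$.

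Consider the set of $x$ occurring in the definition of $\Sigma_\varepsilon(M)$. There $F'$ has rank $m$, so by the coarea formula this set meets the inverse image of any null set in a null set. At almost every such $x$, therefore, $X$ is differentiable at $F(x)$ with zero divergence. Hence

$${\rm tr}\,(G\circ F)'(x)={\rm tr}(PF'(x))+\tau\,{\rm tr}\big[M^+X'(F(x))(F'(x)-M)\big]\le{\rm tr}(PF'(x))+\tau/4.$$

Let $x_j\to x_0$ outside the exceptional null set, with $F'(x_j)\to M'$ and $(G\circ F)'(x_j)\to H$. If $\|M'-M\|<\varepsilon$, the last estimate gives ${\rm tr}H\le{\rm tr}(PM)+\tau/4$. Otherwise (4.2) gives ${\rm tr}H\le{\rm tr}(PM)$. So every matrix of $\mathcal J(G\circ F;x_0)$ has trace at most ${\rm tr}(PM)+\tau/4$, and (4.1) is strict. ∎

*Remarks.* 1. For the mapping of C₄, the extreme matrices at the origin are $[I,\pm e_1]$. They have rank $2$, and $[I,e_1]$ is not covering by (3.5). Equality for all real-valued outer functions therefore does not imply equality for all vector-valued ones.

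2. We do not obtain a characterization for (4.1) when some nonzero extreme matrix has rank less than $m$. Theorem 2 has no such restriction.

**IV.B.** Suppose first that $n=m$ and that all matrices in $\mathcal J(F;x_0)$ are invertible. Then $F$ has a local Lipschitz inverse [4, Theorem 7.1.1]. Apply exactness to $\varphi=\langle\xi,F^{-1}\rangle$, using $\partial\langle u,F\rangle(x_0)=\mathcal J^T(F;x_0)u$ [8, Theorem 7]. We obtain $M^Tu=\xi$ for all $M\in\mathcal J(F;x_0)$ and $u\in\partial\varphi(y_0)$. As $\xi$ is arbitrary, $\mathcal J(F;x_0)$ is a singleton. So in this case exactness forces strict differentiability.

One more dimension in the domain reverses the situation. Generic maximality of generalized gradients is well known [3]. What we add below is equality in the chain rule, for all outer mappings and all points at once.

**Theorem 4.** *Let $n>m$, and let $\mathcal K$ be a compact convex set of $(m,n)$ matrices of rank $m$, with nonempty interior. Let $\mathcal X$ be the space of Lipschitz mappings $F:\mathbb R^n\to\mathbb R^m$ with $F'\in\mathcal K$ a.e., endowed with uniform convergence on compact sets. For every $F$ in a dense $G_\delta$ subset of $\mathcal X$,*

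$$\mathcal J(F;x)=\mathcal K,\qquad\mathcal J(G\circ F;x)={\rm co}\,\{BM\mid B\in\mathcal J(G;F(x)),\ M\in\mathcal K\}$$

*for all $x\in\mathbb R^n$, all $p$ and all Lipschitz $G:\mathbb R^m\to\mathbb R^p$.*

*Proof.* Since $\mathcal K$ is compact and convex, $\mathcal X$ is closed among continuous mappings, hence completely metrizable. Let $k$ and $\sigma>0$ be upper and lower bounds for the $m$ singular values of the matrices of $\mathcal K$.

Fix an exposed point $M$ of $\mathcal K$, numbers $\varepsilon,\alpha>0$, and concentric closed balls $U_1,U_2,U_3$ with radii in the ratio $1:2:3$. Put

$$\Sigma(F)=\{F(x)\mid x\in U_3,\ F'(x)\text{ exists},\ \|F'(x)-M\|<\varepsilon\}.$$

We shall prove that

$$\{F\in\mathcal X\mid\ |F(U_1)\setminus\Sigma(F)|<\alpha\}\ \text{ has dense interior.}\tag{4.3}$$

(i) *Choice of constants.* Consider the smooth mappings whose derivative stays in a compact convex subset $\mathcal K_0$ of ${\rm int}\,\mathcal K$. They are dense in $\mathcal X$, by mollification and convex combination with a linear mapping. Let $F_0$ be one of them.

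As $F_0$ is a submersion, $Y=F_0(U_2)$ is a compact neighborhood of $F_0(U_1)$. Since $n>m$, the implicit function theorem and compactness give $\delta>0$ such that each fiber $F_0^{-1}(y)$, $y\in Y$, contains an arc of diameter at least $\delta$. These arcs can be taken in a fixed compact subset of ${\rm int}\,U_3$.

Let $\beta>0$, to be fixed below. Markov's inequality, applied to a functional exposing $M$, gives $\eta>0$ with the following property. If $F\in\mathcal X$ and the mean of $F'$ on a ball $B$ is within $\eta$ of $M$, then $\|F'-M\|<\varepsilon$ on $B$ outside a set of measure at most $\beta|B|$.

Take $M_1\in{\rm int}\,\mathcal K$ with $\|M_1-M\|<\eta/2$, and enlarge $\mathcal K_0$ so that it contains $M_1$. Choose $\theta\in\,]0,1[$ with $2k/|\log\theta|<{\rm dist}(\mathcal K_0,{\rm bd}\,\mathcal K)$.

(ii) *Modification of $F_0$.* For small $r>0$, put $a=\sigma\theta r/4$ and take a maximal $a$-separated family $\{y_i\}$ in $Y$. The balls $B(y_i,a)$ cover $Y$. Their number is at most $c_1a^{-m}$, where $c_1$ depends only on $Y$.

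Choose successively a point $x_i$ on the arc above $y_i$, at distance greater than $2r$ from the points already chosen. This is possible for small $r$. Indeed, if $x_l$ is within $2r$ of that arc, then $\|y_l-y_i\|\le2kr$. Since $r/a$ is fixed, the number of such $l$ is bounded by some $\nu$ independent of $r$. And $\nu$ balls of radius $2r$ cannot cover the arc if $4\nu r<\delta$.

Let $\chi(t)=\min(1,\log t/\log\theta)$ for $0<t\le1$, and $\chi(0)=1$. On each of the disjoint balls $B(x_i,r)$, set

$$F_1(x)=F_0(x)+\chi(\|x-x_i\|/r)\,[\,y_i+M_1(x-x_i)-F_0(x)\,],$$

and put $F_1=F_0$ elsewhere. The bracket has norm at most $2k\|x-x_i\|$. Hence $F_1'$ is a.e. within $2k/|\log\theta|$ of $\mathcal K_0$, so that $F_1\in\mathcal X$, and $\|F_1-F_0\|\le2kr$. For small $r$, the balls lie in $U_3$ and $F_1(U_1)\subset{\rm int}\,Y$.

(iii) *Mappings close to $F_1$.* Let $F\in\mathcal X$ be sufficiently close to $F_1$. Then $F(U_1)\subset Y$ and $\|F-F_1\|<a$ on $U_3$. By the divergence theorem, the mean of $F'$ on each $B_i=B(x_i,\theta r)$ is within $\eta$ of $M$. Let $Z_i$ be the subset of $B_i$ where $F'$ fails to exist or $\|F'-M\|\ge\varepsilon$. By (i), $|Z_i|\le\beta|B_i|$.

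Consider the $m$-dimensional closed discs of radius $\theta r/2$, parallel to $(\ker M_1)^\perp$ and centered at $x_i+z$, where $z\in\ker M_1$ and $\|z\|\le\theta r/2$. They lie in $B_i$. By Fubini's theorem, one of them, $\Delta$, meets $Z_i$ in $m$-dimensional measure at most $c_2\beta a^m$, where $c_2$ depends only on $n$, $m$ and $\sigma$.

On $\Delta$, the mapping $F_1$ is affine and injective, and its image contains the closed ball of center $y_i$ and radius $2a$. Since $\|F-F_1\|<a$, Brouwer's theorem gives $F(\Delta)\supset B(y_i,a)$. Consequently,

$$|B(y_i,a)\setminus\Sigma(F)|\le|F(\Delta\cap Z_i)|\le k^mc_2\beta a^m.$$

Summing over $i$, we get $|Y\setminus\Sigma(F)|\le k^mc_1c_2\beta$. This is less than $\alpha$ if $\beta$ was chosen small enough. Since $F_1$ is arbitrarily close to $F_0$, (4.3) follows.

(iv) *Conclusion.* Intersect the interiors of the sets (4.3) over a countable dense family of exposed points $M$, rational $\varepsilon$ and $\alpha$, and balls with rational data. For $F$ in this dense $G_\delta$ set, all the corresponding sets $F(U_1)\setminus\Sigma(F)$ are null.

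Since $\mathcal J(F;x)\subset\mathcal K$ consists of surjective matrices, $F$ is an open mapping by Pourciau's interior mapping theorem [12]. Let $x_0\in\mathbb R^n$, let $M_0$ be an extreme point of $\mathcal K$, and let $\varepsilon_0>0$. Choose the data above so that

$$\|M-M_0\|+\varepsilon<\varepsilon_0,\qquad x_0\in{\rm int}\,U_1,\qquad U_3\subset B(x_0,\varepsilon_0).$$

Then $\Sigma_{\varepsilon_0}(M_0)$ contains $\Sigma(F)$, and hence almost all of the neighborhood $F(U_1)$ of $F(x_0)$. So every extreme point of $\mathcal K$ is covering at $x_0$, and in particular belongs to $\mathcal J(F;x_0)$. Thus $\mathcal J(F;x_0)=\mathcal K$, and Theorem 3(a) applies. ∎

*Example.* Let $n>m$, and let $D_1,\dots,D_m$ be small closed balls of $\mathbb R^n$ around linearly independent vectors. Take for $\mathcal K$ the matrices whose $i$-th row lies in $D_i$. For a typical $F\in\mathcal X$ we have $\partial f_i(x)=D_i$ for all $x$, so no $f_i$ is strictly differentiable anywhere. Nevertheless (0.1) is an equality at every point and for every Lipschitz function $\varphi$.
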